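# Hidden Twins: A Complete Criterion for Forgetting in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning agents that act under partial observability routinely replace their history by a window of recent actions and observations. The standard justification is filter stability: whatever the policy, the Bayesian belief forgets its prior. Several sufficient conditions for this property are known, but a characterization has been missing. We prove that a finite partially observable Markov decision process fails to forget if and only if it has a twin, that is, two priors that some policy keeps perfectly separated while their observations have the same law. Without a twin, forgetting is exponentially fast and uniform over all policies. The criterion is decidable, but the problem is Ackermann-complete already with two actions, and no primitive recursive function of the model size bounds the necessary window. For hidden Markov models, filter stability is decidable in polynomial time, whereas worst-case forgetting is undecidable.

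## 1 Introduction

Partially observable Markov decision processes (POMDPs) are the basic model of an agent that has to act on incomplete measurements. An optimal agent may need its entire history, which it summarizes in the belief, the conditional law of the hidden state. Computing beliefs requires a model and a prior, and a learning agent has neither. A common remedy is to treat the last few actions and observations as if they were the state [22].

The theory behind this remedy rests on filter stability. The belief is updated by a recursion, the Bayes filter, which is called stable if the effect of its initialization dies out. The belief is then nearly a function of the recent past. This yields near-optimal finite-memory policies [17], guarantees for Q-learning and model-based learning on windows [18, 16], and quasipolynomial-time planning and learning [14, 15]. Since a learner compares many policies, stability is needed under all of them, and with a common rate.

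Two mechanisms are known to provide it. The first is mixing of the transitions [20]. The second is an informative sensor, formalized as observability [11, 14, 21] or decodability [10, 9]. Golowich, Moitra, and Rohatgi [14] proved that one-step observability gives an exponential rate. They asked for multi-step generalizations, and for conditions that allow more states than observations. All of these conditions are sufficient and none is necessary.

More is known when either the actions or the observations are absent. A finite-state signal observed in white noise has a stable filter exactly when it is detectable [29]. An irreducible finite hidden Markov model (HMM) has a stable filter exactly when a certain closed cone of matrix products contains a matrix of rank one [19, 8]. Without observations, stability is the classical ergodicity of products of stochastic matrices [30, 23]. These results do not cover POMDPs, where a policy can react to what it has seen so as to avoid learning anything further. To our knowledge, three questions have remained open. Which POMDPs forget under every policy? Can they forget more slowly than exponentially? Can forgetting be decided from the parameters?

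We answer all three for finite POMDPs with time-independent dynamics, under no further assumptions. There is a single obstruction, which we call a twin, and in its absence forgetting is exponential and uniform over policies. Deciding whether a twin exists is Ackermann-complete. Thus, an exact test exists, but no exact test runs in primitive recursive time. The same results hold if the agent only wants to predict its observations. They then determine exactly when windows approximate a POMDP by a Markov decision process, uniformly over priors, policies, and time.

Section 2 states and proves these results. Section 3 compares them with earlier notions and treats HMMs.

## 2 Hidden twins

### 2.1 Mathematical framework

Let $\mathcal S$, $\mathcal A$, and $\mathcal Y$ be finite non-empty sets of states, actions, and observations. Set $d=|\mathcal S|$ and $s=|\mathcal S|+|\mathcal A|+|\mathcal Y|$. Measures on $\mathcal S$ are row vectors, functions are column vectors, $\mathbf 1$ is the constant function, and $\Delta$ is the set of probability vectors.

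A **POMDP** is a family of non-negative $d\times d$ matrices $M_{a,y}$ with $\sum_y M_{a,y}\mathbf 1=\mathbf 1$ for all $a$. The entry $M_{a,y}(i,j)$ is the probability of moving from $i$ to $j$ and observing $y$ under action $a$. This includes the usual form $M_{a,y}(i,j)=T_a(i,j)O(y\mid j)$. An HMM is a POMDP with one action.

For a history $h=(a_1,y_1,\dots,a_n,y_n)\in\mathcal H_n:=(\mathcal A\times\mathcal Y)^n$, let $M_h=M_{a_1,y_1}\cdots M_{a_n,y_n}$, and let $h_t$ be its prefix of length $t$. A **policy** $\pi$ assigns a law $\pi(\cdot\mid h)$ on $\mathcal A$ to every history. We write $\pi(h)=\prod_t\pi(a_t\mid h_{t-1})$. Then
$$
\sum_{h\in\mathcal H_n}\pi(h)M_h\mathbf 1=\mathbf 1. \tag{1}
$$
The shifted policy $\pi^h(\cdot\mid h')=\pi(\cdot\mid hh')$ satisfies $\pi(hh')=\pi(h)\pi^h(h')$. If $\pi$ is deterministic, we call $h$ a **$\pi$-history** when $\pi(h)=1$. A **finite-state controller** is a deterministic policy computed by a finite automaton that reads the observations.

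Under the prior $\mu\in\Delta$, the history $h$ has probability $\pi(h)\,\mu M_h\mathbf 1$, and we denote expectations by $\mathbb E^\pi_\mu$. If $\mu M_h\mathbf 1>0$, the **belief** after $h$ is $\mu^h=\mu M_h/(\mu M_h\mathbf 1)$.

### 2.2 Forgetting and finite windows

An agent may not care about every feature of the hidden state. A **readout space** is a linear subspace $\mathcal F\subseteq\mathbb R^{\mathcal S}$ with $\mathbf 1\in\mathcal F$ and $M_{a,y}\mathcal F\subseteq\mathcal F$ for all $a,y$. We fix one and set
$$
\mathcal F_1=\mathcal F\cap[0,1]^{\mathcal S},\qquad [z]=\max_{f\in\mathcal F_1}zf,\qquad \delta(\mu,\nu)=[\mu-\nu].
$$
Since $\mathcal F_1$ is invariant under $f\mapsto\mathbf 1-f$, we have $[-z]=[z]-z\mathbf 1$, and $\delta$ is a pseudometric on $\Delta$ with values in $[0,1]$.

The largest readout space is $\mathbb R^{\mathcal S}$, for which $\delta$ is the total variation distance. The smallest is the span $\mathcal F_{\rm pred}$ of all vectors $M_h\mathbf 1$, for which $\delta$ compares predictions of future observations.

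Our notions of forgetting are based on the relation
$$
\lim_{n\to\infty}\mathbb E^\pi_\mu\,\delta(\mu^{h_n},\nu^{h_n})=0 \tag{2}
$$
and on the window error
$$
e_n=\inf_{\Phi\colon\mathcal H_n\to\Delta}\ \sup_{\pi,\ \mu,\ t\ge n}\ \mathbb E^\pi_\mu\,\delta\big(\mu^{h_t},\Phi(a_{t-n+1},y_{t-n+1},\dots,a_t,y_t)\big).
$$

**Definition 1.** The POMDP

1. **forgets** if (2) holds for all policies and all priors $\mu\ll\nu$;
2. **forgets weakly** if (2) holds for all finite-state controllers and all $\mu\ll\nu$;
3. **forgets exponentially** if for every $K\geq1$ there are $C$ and $\rho<1$ such that the expectation in (2) is at most $C\rho^n$ for all $n$, all policies, and all priors with $\mu\le K\nu$;
4. has the **window property** if $e_n\to0$.

For $\mathcal F=\mathbb R^{\mathcal S}$, the first notion is filter stability under all policies, and the third is belief contraction in the form used in [14, 15].

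**Remark 2.** The following implications are elementary:
$$
\text{window property}\ \Longleftarrow\ \text{exponential forgetting}\ \Longrightarrow\ \text{forgetting}\ \Longrightarrow\ \text{weak forgetting}.
$$
For the leftmost one, let $\nu$ be uniform and take $\Phi(h)=\nu^h$ wherever this is defined. Given $h_{t-n}$, the next $n$ steps are generated by a shifted policy from the prior $\mu^{h_{t-n}}\le d\nu$. Hence, the bound for $K=d$ applies.

### 2.3 Twins

Call two sets $I,J\subseteq\mathcal S$ **separated** if some $f\in\mathcal F_1$ equals $1$ on $I$ and $0$ on $J$. Separated sets are disjoint, and for $\mathcal F=\mathbb R^{\mathcal S}$ the converse holds. The supports of non-negative vectors $u,v$ are separated if and only if $[u-v]=u\mathbf 1$.

**Definition 3.** Let $p,q\in\Delta$, and let $\pi$ be a deterministic policy. The triple $(p,q,\pi)$ is a **twin of depth $n$** if every $\pi$-history $h$ of length at most $n$ satisfies
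$$
pM_h\mathbf 1=qM_h\mathbf 1,\quad\text{and the supports of }pM_h\text{ and }qM_h\text{ are separated}. \tag{3}
$$
It is a **twin** if this holds for all $n$.

**Example 4.** Let the state consist of a constant sign $\sigma$ and a coin $c\in\{0,1\}$. The agent chooses $a\in\{0,1\}$ and is shown $\sigma$ if $a\neq c$. The coin is then tossed again and shown to the agent. Under every action sequence fixed in advance, the state is known after $n$ steps with probability at least $1-2^{1-n}$. But the policy that copies the coin never sees $\sigma$. Together with the point masses at $(+1,0)$ and $(-1,0)$, it forms a twin. It is therefore not enough to examine action sequences one at a time.

We measure the absence of twins of depth $n$ by the coefficient
$$
\theta_n=\max_{p,q,\pi}\ \sum_{h\in\mathcal H_n}\pi(h)\sqrt{[(p-q)M_h]\cdot qM_h\mathbf 1}, \tag{4}
$$
where $p,q\in\Delta$ and $\pi$ is deterministic. The maximum is attained because $\Delta$ is compact, the sum is continuous in $(p,q)$, and there are finitely many deterministic policies for $n$ steps.

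### 2.4 Main results

Define $E_0(n)=n+1$ and $E_{j+1}(n)=E_j^{\,n+1}(n)$, where the exponent denotes iteration, and let $\operatorname{Ack}(n)=E_n(n)$.

**Theorem 5.** *Let $N=\operatorname{Ack}(2s+1)$. For every POMDP and every readout space, the following are equivalent.*

1. *The POMDP forgets weakly.*
2. *It forgets.*
3. *It forgets exponentially.*
4. *It has the window property.*
5. *It has no twin.*
6. *$\theta_N<1$.*

*Moreover, for all $m,n\ge1$, all policies, and all priors with $\mu\le K\nu$,*
$$
\mathbb E^\pi_\mu\,\delta(\mu^{h_n},\nu^{h_n})^2\le4\sqrt K\,\theta_m^{\lfloor n/m\rfloor}
\qquad\text{and}\qquad
e_n\le2d^{1/4}\,\theta_m^{\lfloor n/m\rfloor/2}. \tag{5}
$$

The class $\mathsf{ACKERMANN}$ consists of the problems decidable in time $\operatorname{Ack}(\varphi(n))$ on inputs of length $n$, for some primitive recursive $\varphi$. Hardness refers to primitive recursive many-one reductions, and a hard problem has no algorithm with primitive recursive running time [25]. The next theorem shows that the growth of $N$ is unavoidable.

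**Theorem 6.**

1. *Given a POMDP with rational entries and a rational basis of $\mathcal F$, deciding whether the POMDP forgets is $\mathsf{ACKERMANN}$-complete. Hardness holds with two actions, and both for $\mathcal F=\mathbb R^{\mathcal S}$ and for $\mathcal F=\mathcal F_{\rm pred}$.*
2. *For every primitive recursive function $\varphi$, there is a POMDP with two actions and all non-zero entries at least $1/(4s)$ that, for every readout space, forgets exponentially and yet has $e_n\ge1/2$ for all $n\le\varphi(s)$.*

### 2.5 Technical details

We prove Theorem 5 through four lemmas.

**Lemma 7.** *We have $\theta_n\le1$, with equality if and only if there is a twin of depth $n$.*

*Proof.* Since $[(p-q)M_h]\le pM_h\mathbf 1$, the square root in (4) is at most $\frac12(pM_h\mathbf 1+qM_h\mathbf 1)$. By (1), the sum in (4) is at most $1$. It equals $1$ if and only if
$$
[(p-q)M_h]=pM_h\mathbf 1=qM_h\mathbf 1
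$$
for every $\pi$-history of length exactly $n$, which is (3) for these histories.

It remains to see that (3) then holds for every shorter $\pi$-history $h$. Let $h'$ range over the $\pi^h$-histories that extend $h$ to length $n$. Summing over $h'$ and using (1) gives $pM_h\mathbf 1=qM_h\mathbf 1$. Let $f_{h'}\in\mathcal F_1$ separate the supports after $hh'$. Then $f=\sum_{h'}M_{h'}f_{h'}$ belongs to $\mathcal F_1$, by invariance of $\mathcal F$ and (1). It satisfies $(p-q)M_hf=pM_h\mathbf 1$, so the supports after $h$ are separated. ∎

The main tool is the function
$$
g(z)=\sqrt{[z]\,[-z]}.
$$
For $\mathcal F=\mathbb R^{\mathcal S}$, it is the geometric mean of the positive and the negative mass of $z$. It decreases when the two parts cancel, as in Dobrushin's coefficient. It also decreases on average when the observations tell them apart, as in the Bhattacharyya coefficient.

**Lemma 8.** *For every row vector $z$, every policy $\pi$, and all $m,n\geq1$,*
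$$
\sum_{h\in\mathcal H_n}\pi(h)\,g(zM_h)\le\theta_m^{\lfloor n/m\rfloor}g(z). \tag{6}
$$

*Proof.* First let $n=m$. Over a finite horizon, every policy is a mixture of deterministic ones, so we may take $\pi$ deterministic. Put $\alpha=[z]$ and $\beta=[-z]$. Since $g$ is even, we may assume $\alpha\le\beta$.

The unit ball of $\mathcal F$ in the supremum norm is $\{2f-\mathbf 1:f\in\mathcal F_1\}$. Hence, the functional $f\mapsto zf$ on $\mathcal F$ has norm $2\alpha-z\mathbf 1=\alpha+\beta$. By the Hahn–Banach theorem, it is the restriction of a row vector $w$ with $\|w\|_1=\alpha+\beta$. As $w\mathbf 1=z\mathbf 1=\alpha-\beta$, we can write $w=\alpha p-\beta q$ with $p,q\in\Delta$.

By invariance, $zM_h$ and $wM_h$ agree on $\mathcal F$. Using $\alpha\le\beta$, we obtain
$$
[zM_h]\le\alpha\,[(p-q)M_h],\qquad[-zM_h]\le\beta\,qM_h\mathbf 1.
$$
The left side of (6) is therefore at most $\theta_m\sqrt{\alpha\beta}=\theta_mg(z)$.

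For general $n$, apply this bound with shifted policies to successive blocks of length $m$. The remaining shorter block contributes a factor at most $1$ by Lemma 7. ∎

The filter is non-linear because of its normalization. We remove the normalization by integrating over thresholds for the likelihood ratio, as in the integral representations of $f$-divergences [24].

**Lemma 9.** *The bounds (5) hold.*

*Proof.* Fix $h\in\mathcal H_n$ with $\mu M_h\mathbf 1>0$. Set $w=\nu M_h\mathbf 1$, $r=\mu M_h\mathbf 1/w\in(0,K]$, and $\delta_h=\delta(\mu^h,\nu^h)$. For $\lambda\in[r-r\delta_h,r]$, consider
$$
z=(\mu-\lambda\nu)M_h=wr(\mu^h-\nu^h)+w(r-\lambda)\nu^h.
$$
The last term is a non-negative measure of mass $w(r-\lambda)$. Thus, $[z]\ge wr\delta_h$ and $[-z]\ge w(r\delta_h-r+\lambda)\geq0$, which gives $g(z)\ge w(r\delta_h-r+\lambda)$. It follows that
$$
\int_0^Kg\big((\mu-\lambda\nu)M_h\big)\frac{d\lambda}{\lambda}\ \ge\ \frac wr\cdot\frac{(r\delta_h)^2}{2}\ =\ \frac12\,\mu M_h\mathbf 1\cdot\delta_h^2.
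$$
Multiply by $\pi(h)$, sum over $h$, and apply Lemma 8 for each $\lambda$. Since $[\mu-\lambda\nu]\le1$ and $[\lambda\nu-\mu]\le\lambda$, we get
$$
\mathbb E^\pi_\mu\,\delta_{h_n}^2\le2\,\theta_m^{\lfloor n/m\rfloor}\int_0^K\lambda^{-1/2}\,d\lambda=4\sqrt K\,\theta_m^{\lfloor n/m\rfloor}.
$$
The bound on $e_n$ follows from the argument in Remark 2 and the Cauchy–Schwarz inequality. ∎

We next pass from finite to infinite depth. Descending chains of algebraic sets were used in a similar way for polynomial automata [2], and a related finiteness theorem for switched linear systems appears in [1]. The length estimate is an instance of the method of controlled sequences [12].

**Lemma 10.** *If there is a twin of depth $N=\operatorname{Ack}(2s+1)$, then there is a twin whose policy is a finite-state controller.*

*Proof.* For $I\subseteq\mathcal S$, let $I_{a,y}=\{j:M_{a,y}(i,j)>0\text{ for some }i\in I\}$. For a pair $\kappa=(I,J)$ of subsets, let $\kappa_{a,y}=(I_{a,y},J_{a,y})$. Set $V_0(\kappa)=\{z:z\mathbf 1=0\}$ if $I$ and $J$ are separated, and $V_0(\kappa)=\emptyset$ otherwise. Define
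$$
V_{n+1}(\kappa)=V_0(\kappa)\cap\bigcup_{a}\bigcap_{y}\{z:zM_{a,y}\in V_n(\kappa_{a,y})\}. \tag{7}
$$
Three facts follow by induction on $n$.

- If $p,q$ are non-negative vectors whose pair of supports is $\kappa$, then $p-q\in V_n(\kappa)$ if and only if some deterministic policy achieves (3) up to length $n$.
- We have $V_{n+1}(\kappa)\subseteq V_n(\kappa)$.
- The set $V_n(\kappa)$ is a union of at most $|\mathcal A|^{n|\mathcal Y|^n}$ linear subspaces.

*Step 1: the chain stabilizes.* A real subspace contained in a finite union of subspaces lies in one of them. Hence, $V_n(\kappa)$ is the union of its maximal subspaces, which we call its components, and their number obeys the bound above. Let $c_n(j)$ count the components of dimension $j$, summed over all $\kappa$. Then
$$
c_n(j)\le B(n):=4^s s^{ns^n}.
$$
Suppose $V_{n+1}\ne V_n$ as families indexed by $\kappa$. Then some component disappears. Let $j$ be the largest dimension of one that does. Every new component is strictly contained in one that disappeared, so its dimension is less than $j$. Thus, the vector $(c_n(d),\dots,c_n(0))$ strictly decreases in the lexicographic order. This order is well-founded, so there is a first index $n_*$ with $V_{n_*+1}=V_{n_*}$. By (7), the chain is constant from then on.

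*Step 2: we have $n_*\le N$.* Define $L_0(n)=n+1$ and $L_{j+1}(n)=L_j^{B(n)+1}(n)$. These functions are increasing and satisfy $L_j(n)>n$. We claim that if $n\le n'\le n_*$ and all counts in dimensions at least $j$ are constant on $[n,n']$, then $n'<L_j(n)$.

For $j=0$, strict decrease forces $n'=n$. Suppose the claim holds for $j$ and the counts in dimensions at least $j+1$ are constant. The count in dimension $j$ is then non-increasing, so $[n,n']$ splits into at most $B(n)+1$ intervals on which it is constant. An interval that starts at $t$ ends before $L_j(t)$. Hence, $n'<L_{j+1}(n)$, which proves the claim. Taking $j=d+1$ gives $n_*<L_{d+1}(0)\le L_{d+1}(s)$.

For $n\ge s\ge3$, we have $B(n)\le4^nn^{n^{n+1}}\le E_2^4(n)\le E_3(n)$, because $E_2(n)\ge2^n$. If $L_j\le E_k$ on $[s,\infty)$ for some $k\ge3$, then for $n\ge s$,
$$
L_{j+1}(n)\le E_k^{E_3(n)+1}(E_3(n))=E_{k+1}(E_3(n))\le E_{k+1}^2(n)\le E_{k+2}(n).
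$$
Starting from $L_0\le E_3$ and using $d\le s-2$, we conclude that $n_*<E_{2d+5}(s)\le N$.

*Step 3: the controller.* Its memory states are the pairs $(\kappa,W)$, where $W$ is a component of $V_{n_*}(\kappa)$. Expand the right side of (7), for $n=n_*$, as a finite union of subspaces. Since $W$ lies in one of them, there are an action $a$ and components $W_y$ of $V_{n_*}(\kappa_{a,y})$ with $WM_{a,y}\subseteq W_y$ for all $y$. The controller plays this action and, on observing $y$, moves to $(\kappa_{a,y},W_y)$.

Let $p,q$ be the priors of a twin of depth $N$, with supports $\kappa$. Then $p-q\in V_N(\kappa)=V_{n_*}(\kappa)$, and we start the controller at a component that contains $p-q$. After any history $h$ that it generates, its memory state $(\kappa',W')$ records the supports of $pM_h$ and $qM_h$, and $(p-q)M_h\in W'\subseteq V_0(\kappa')$. This gives (3). ∎

*Proof of Theorem 5.* The bounds (5) are Lemma 9. If $\theta_N<1$, they give exponential forgetting, so statements 1–4 hold by Remark 2. Statement 5 holds by Lemma 7.

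If $\theta_N=1$, Lemmas 7 and 10 give a twin $(p,q,\pi)$ with a finite-state controller. Put $\nu=(p+q)/2$. Along every history of positive probability, $\delta(p^h,q^h)=1$ and $\nu^h=(p^h+q^h)/2$. Hence, $\delta(p^h,\nu^h)=1/2$, and statements 1–3 fail.

Finally, the two priors of any twin of depth $n$ induce the same law on $\mathcal H_n$. For every $\Phi$, the triangle inequality gives
$$
\mathbb E_p^\pi\,\delta(p^{h_n},\Phi(h_n))+\mathbb E_q^\pi\,\delta(q^{h_n},\Phi(h_n))\ge1.
$$
Thus, a twin of depth $n$ forces $e_n\ge1/2$, and statement 4 fails as well. ∎

### 2.6 The cost of detecting twins

We turn to Theorem 6. A **reset machine** has a finite set of locations, including an initial location $\ell_0$ and a target $\ell_*$, and counters $c_1,\dots,c_k$ that start at zero. It has a finite non-empty set $R$ of rules. Each rule leads from one location to another and increments, decrements, or resets to zero one counter. A run is a sequence of consecutive rules starting at $\ell_0$ along which all counters stay non-negative. There are no zero tests.

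Deciding whether some run reaches $\ell_*$ is $\mathsf{ACKERMANN}$-hard. This is the coverability problem for reset Petri nets [26, 25].

We may assume that all rules entering a location $\ell$ act on the same counter $i(\ell)$. To arrange this, route each rule through a new location and leave that location by resetting a dummy counter.

Reset machines were also used in [2], where polynomial updates detect illegal decrements. We only have linear updates, so we let the policy point out illegal decrements. The simulation of signed matrices by stochastic ones is in the spirit of [28].

**Lemma 11.** *From a reset machine, one can construct in polynomial time a POMDP with two actions and non-zero entries at least $1/(4s)$ such that, for every readout space, the following hold.*

1. *If no run of length less than $n$ reaches $\ell_*$, there is a twin of depth $n$. If no run reaches $\ell_*$, there is a twin.*
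2. *If some run reaches $\ell_*$, there is no twin.*

*Proof.* *The linear code.* Consider the space of row vectors with basis $b_{\ell,j}$, where $\ell$ is a location and $0\le j\le k$. Encode a location $\ell$ and counter values $c\in\mathbb Z^k$ by
$$
v(\ell,c)=b_{\ell,0}+\sum_{j=1}^kc_jb_{\ell,j}.
$$
For a rule $r$ from $\ell$ to $\ell'$ that acts on counter $i$, define a matrix $B_r$ as follows. It annihilates the basis vectors of all locations other than $\ell$. It sends $b_{\ell,j}$ to $b_{\ell',j}$, with one exception:

- for an increment, $b_{\ell,0}B_r=b_{\ell',0}+b_{\ell',i}$;
- for a decrement, $b_{\ell,0}B_r=b_{\ell',0}-b_{\ell',i}$;
- for a reset, $b_{\ell,i}B_r=0$.

Thus, $B_r$ executes $r$ over the integers if the location matches, and returns zero otherwise.

Let $f_0$ be the indicator of the coordinate $(\ell_*,0)$. Let $f_1$ be the indicator of all coordinates of the form $(\ell,0)$ or $(\ell,i(\ell))$. Then
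$$
v(\ell,c)f_0=\mathbb 1_{\{\ell=\ell_*\}},\qquad v(\ell,c)f_1=1+c_{i(\ell)}. \tag{8}
$$

*The POMDP.* Let $X=\{0\}\cup\{\pm b_{\ell,j}\}$ and $x_0=v(\ell_0,0)\in X$. The states are the pairs $(\sigma,x)\in\{\pm1\}\times X$, and $\sigma$ never changes. The actions are $0$ (wait) and $1$ (challenge). The observations are the elements of $R\cup\{\pm1\}$. In each step, a symbol is drawn uniformly from $R\cup\{\text{test}\}$.

- If it is a test and the action is $a$, then $y\in\{\pm1\}$ is observed with probability $(2+y\sigma\,xf_a)/4$, and $x$ restarts at $x_0$.
- If it is a rule $r$ and the agent challenges, then $r$ is observed and $x$ restarts at $x_0$.
- If it is a rule $r$ and the agent waits, then $r$ is observed. We fix a decomposition $xB_r=x'+x''$ with $x',x''\in X$, and $x$ moves to each summand with probability $1/2$.

All entries are multiples of $1/(4(|R|+1))$, and every observation has positive probability from every state under both actions.

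Since $x_0f_1=1$, the function $M_{1,r}M_{1,+1}\mathbf 1$ is a positive multiple of $2+\sigma$. Every readout space therefore contains $(1+\sigma)/2$, and the sets $\{\sigma=1\}$ and $\{\sigma=-1\}$ are separated.

Let $p_\pm$ be the point masses at $(\pm1,x_0)$. For a history $h$, let $r_1,\dots,r_j$ be the rules observed after the last restart, or from the beginning if there was none. Put $v(h)=x_0B_{r_1}\cdots B_{r_j}$. Rules are drawn independently of the state. By induction, the conditional law of $x$ given $h$ is thus the same under $p_+$ and $p_-$, and its mean is $2^{-j}v(h)$. The next observation under action $a$ has the same law for both priors exactly when $v(h)f_a=0$. We have shown:

$(*)$ The triple $(p_+,p_-,\pi)$ is a twin of depth $n$ if and only if, after every $\pi$-history $h$ of length less than $n$, the action $a$ chosen by $\pi$ satisfies $v(h)f_a=0$.

*Proof of 1.* Let $\pi$ challenge exactly when $v(h)=v(\ell,c)$ with $c_{i(\ell)}=-1$. A challenge always causes a restart. Hence, along $\pi$-histories there are only three cases.

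- The vector $v(h)$ is zero. Then $\pi$ waits, and $v(h)f_0=0$.
- It encodes the end of a run that is no longer than $h$. Then $\pi$ waits, and $v(h)f_0=0$ unless that run ends in $\ell_*$.
- The last rule decremented a zero counter. Then $\pi$ challenges, and $v(h)f_1=0$ by (8).

Both assertions now follow from $(*)$.

*Proof of 2.* Suppose $(p,q,\pi)$ is a twin. Let $a$ be its first action and $h=(a,+1)$. The vectors $pM_h$ and $qM_h$ have equal positive mass and disjoint supports within $\{(\pm1,x_0)\}$. After exchanging $p$ and $q$ if necessary, $(p_+,p_-,\pi^h)$ is therefore a twin.

Present to $\pi^h$ the rules of a run that reaches $\ell_*$. The counters stay non-negative, so the current code $v$ always has $vf_1\ge1$, and $(*)$ forces the policy to wait at every step. At the end of the run, we also have $vf_0=1$. Neither action satisfies $(*)$, a contradiction. ∎

*Proof of Theorem 6.* By Theorem 5, the POMDP of Lemma 11 forgets if and only if some run reaches $\ell_*$. This proves hardness.

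For membership, it suffices to search for a twin of depth $N$. Enumerate all pairs $(I,J)$ of non-empty supports and all deterministic policies for $N$ steps. The later supports depend only on $I$, $J$, and the history, and their separation is a linear feasibility problem. So is the existence of $p$ and $q$ with supports $I$ and $J$ that satisfy the equalities in (3). The running time is elementary in $N$ and the input length, which places the problem in $\mathsf{ACKERMANN}$.

Suppose the second statement fails for some $\varphi$, and consider a machine whose target is reachable. If every run to the target had length at least $\varphi(s)$, its POMDP would have a twin of depth $\varphi(s)$. It would then forget exponentially and have $e_n\ge1/2$ for all $n\le\varphi(s)$, contrary to our supposition. Hence, an exhaustive search over runs of length less than $\varphi(s)$ decides coverability in primitive recursive time, which is impossible. ∎

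**Remark 12.** Appending the last observation to the state puts the POMDP of Lemma 11 in the usual form $T_a(i,j)O(y\mid j)$, and the proof is unchanged. Theorem 6 therefore also holds for that form.

### 2.7 The significance for reinforcement learning

An agent that uses a window as its state treats the next observation as if its law were determined by that window and the action. A **window model** of length $n$ is a map $G$ from $\mathcal H_n\times\mathcal A$ to laws on $\mathcal Y$. Its error is
$$
\sup_{\pi,\ \mu,\ t\ge n}\ \mathbb E^\pi_\mu\,\big\|\mathbb P^\pi_\mu(y_{t+1}\in\cdot\mid h_t,a_{t+1})-G(a_{t-n+1},y_{t-n+1},\dots,a_t,y_t,a_{t+1})\big\|_{\rm TV}.
$$
Let $\varepsilon_n$ be the infimum of this error over $G$.

Under a fixed policy, predictions from priors $\mu\ll\nu$ always merge [5], and short windows predict every HMM well on average over time [27]. Accuracy at each time and under all policies is a stronger requirement, for which we obtain a dichotomy.

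**Corollary 13.** *Let $\mathcal F=\mathcal F_{\rm pred}$. If there is no twin, then $\varepsilon_n\le e_n$ decays exponentially. If there is a twin, then $\inf_n\varepsilon_n>0$.*

*Proof.* The first claim holds because $\sum_{y\in Y}M_{a,y}\mathbf 1\in\mathcal F_1$ for every $a$ and every $Y\subseteq\mathcal Y$.

For the second, choose a basis of $\mathcal F_{\rm pred}$ consisting of vectors $M_w\mathbf 1$, with histories $w$ of length at most some $k\geq1$. Since $\mathcal F_1$ is bounded, there is $c>0$ such that $\delta(\mu,\nu)=1$ implies $|(\mu-\nu)M_w\mathbf 1|\ge c$ for one of these $w$.

Let $(p,q,\pi)$ be a twin. Consider the policy that follows $\pi$ for $n$ steps and then plays the actions of such a history $w$ for the pair $(p^{h_n},q^{h_n})$. The laws on $\mathcal H_{n+k}$ that it generates from $p$ and $q$ agree on the first $n$ steps and have total variation distance at least $c$.

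Let $G$ be a window model of length $n$ with error $\varepsilon$. Form a third law by keeping the common first $n$ steps and drawing the next $k$ observations from $G$. Coupling one step at a time shows that it is within $k\varepsilon$ of each of the first two. Hence, $\varepsilon\ge c/(2k)$, independently of $n$. ∎

As in [14], an accurate window model gives a planner. Suppose the prior is known, the horizon is $H$, and the rewards are functions of the observations with values in $[0,1]$. Use the exact conditional laws for the first $n$ steps and the window filter of Remark 2 afterwards. This defines a Markov decision process on windows. If $\varepsilon$ denotes the second bound in (5), the same coupling shows that the value of every policy changes by at most $H^2\varepsilon$. Whenever $\theta_m<1$, dynamic programming on windows of length
$$
n=O\!\left(\frac{m}{1-\theta_m}\log\frac{2dH}{\eta}\right)
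$$
therefore yields an $\eta$-optimal policy, for any $\eta\in(0,1)$.

The condition $\theta_m<1$ is a multi-step condition and allows more states than observations, as requested in [14]. By Corollary 13, it must hold for some $m$ if window models are to be uniformly accurate at all. We do not claim that it is necessary for solving a particular task from a particular prior.

## 3 Relation to earlier notions

### 3.1 Mixing and observability à la Dobrushin and Even-Dar, Kakade, and Mansour

Let $\mathcal F=\mathbb R^{\mathcal S}$ and $M_{a,y}(i,j)=T_a(i,j)O(y\mid j)$. A twin of depth one with first action $a$ gives two distributions $pT_a$ and $qT_a$ with disjoint supports and the same law of observations.

A positive Dobrushin coefficient of the transitions, as used in [20, 17], means that any two rows of $T_a$ overlap. This rules out the disjoint supports. Observability [11, 14] makes $\mu\mapsto\mu O$ injective on $\Delta$, which rules out the equal laws. Both are thus special cases of $\theta_1<1$. Likewise, if the last $m$ actions and observations determine the state from every prior, a prior-independent form of the decodability in [10], then there is no twin of depth $m$.

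By Theorem 6, no fixed depth, and no primitive recursive depth, captures all POMDPs that forget.

### 3.2 Unique ergodicity à la Blackwell

Now let there be one action, and write $M_y$ for the matrices. Blackwell [4] asked when the belief process has a unique invariant law. Suppose $\sum_yM_y$ is irreducible. Chigansky and van Handel [8, Theorems 2.7 and 3.1] proved that the following are equivalent:

- the invariant law is unique;
- $\|\mu^{h_n}-\nu^{h_n}\|_1\to0$ almost surely under the prior $\mu$, whenever $\mu\ll\nu$;
- the closure of the set of non-negative multiples of the products $M_h$ contains a matrix of rank one, which is the condition of Kochman and Reeds [19].

The second condition implies forgetting by bounded convergence, and it follows from exponential forgetting by summability. By Theorem 5, all three are equivalent to the absence of a twin. The next result makes them efficiently decidable. It combines a graph search with linear programming, as Chen and Kiefer [7] did for testing whether two HMMs generate mutually singular laws.

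**Proposition 14.** *For rational HMMs and $\mathcal F=\mathbb R^{\mathcal S}$, forgetting is decidable in polynomial time. Irreducibility is not required.*

*Proof.* Say that states $i$ and $j$ *merge* if rows $i$ and $j$ of $M_h$ have intersecting supports for some possibly empty $h$. Let $Z=\{z:zM_h\mathbf 1=0\text{ for all }h\}$. We claim that a twin exists if and only if there are a state $i$ and a vector $z\in Z$ with $z_i=1$ and $z_j\ge0$ for every $j$ that merges with $i$.

Given a twin, take $i$ with $p_i>0$ and $z=(p-q)/p_i$. No state in the support of $q$ merges with $i$, so $z$ is as required.

Conversely, take such $i$ and $z$. For a history $h$, let $f$ be the indicator of the support of row $i$ of $M_h$. Only states that merge with $i$ contribute to $zM_hf$, so $[zM_h]\ge(M_h\mathbf 1)_i$. Since $zM_h\mathbf 1=0$, we have $g(zM_h)=[zM_h]$. By (1), $\sum_{h\in\mathcal H_n}g(zM_h)\ge1$ for all $n$. Lemma 8 then forces $\theta_N=1$, and a twin exists by Theorem 5.

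Merging is reachability of the diagonal in a graph on pairs of states. The space $Z$ is the annihilator of $\mathcal F_{\rm pred}$, a basis of which is found by closing $\{\mathbf 1\}$ under the matrices $M_y$ in at most $d$ rounds. It remains to solve $d$ linear programs. ∎

### 3.3 Worst-case forgetting and continuous predictions

One may replace the expectation in (2) by a supremum. An HMM **forgets in the worst case** if $\delta(\mu^h,\nu^h)$ tends to zero with the length of $h$, uniformly over all $h,\mu,\nu$ for which both beliefs are defined.

The analogous property of a stationary process is **regularity**: the law of the next symbol given the infinite past is, outside a null set, a uniform limit of functions of finitely many recent symbols. Regular processes are also called $g$-measures, and they are those that $n$-gram predictors approximate uniformly. Sufficient conditions for HMMs have been studied extensively; see [3] and the references there. In contrast with Proposition 14, neither property admits a decidable criterion.

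**Proposition 15.** *For rational HMMs, worst-case forgetting is undecidable, both for $\mathcal F=\mathbb R^{\mathcal S}$ and for $\mathcal F=\mathcal F_{\rm pred}$. Regularity of the stationary output process is undecidable as well.*

*Proof.* Given rational stochastic matrices $(P_y)_{y\in\Sigma}$ on a finite set $Q$, a rational probability vector $\alpha$, and $\chi\in\{0,1\}^Q$, it is undecidable whether some word $w$ has $\alpha P_w\chi>1/2$ [23, 13]. Following [6], we add a letter $\#$ with $P_\#=2\chi\alpha$.

Let $\Gamma=\Sigma\cup\{\#\}$ and $\eta=1/(4|\Gamma|)$. Define an HMM on $Q\cup\{\circ\}$ with observations $\Gamma\cup\{\star\}$ by
$$
M_y=\eta\begin{pmatrix}P_y&\mathbf 1\\0&1\end{pmatrix}\quad(y\in\Gamma),\qquad
M_\star=\Big(\mathbf 1-\sum_{y\in\Gamma}M_y\mathbf 1\Big)(\alpha,0).
$$
Every observation has positive probability from every state. The symbol $\star$ has probability at least $1/4$ and resets the belief to $(\alpha,0)$, so the stationary process is unique. For $y\in\Sigma$, we have $M_y\mathbf 1=\eta(\mathbf 1+\mathbf 1_Q)$. Hence, every readout space contains $\mathbf 1_Q$.

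Take a prior $(x,x_\circ)$ and a history $h\in\Gamma^n$, and put $m_t=xP_{h_t}\mathbf 1$. The belief after $h$ gives $Q$ the mass
$$
\frac{m_n}{x_\circ+m_0+\dots+m_n}. \tag{9}
$$

Suppose first that $\alpha P_w\chi\le1/2$ for all words $w$ over $\Sigma$. A product of the matrices $P_y$, $y\in\Gamma$, is either stochastic or of the form
$$
2P_{w_0}\chi\cdot\prod_{0<i<j}(2\alpha P_{w_i}\chi)\cdot\alpha P_{w_j}
$$
with words $w_i$ over $\Sigma$. In both cases its row sums are at most $2$. Thus, $m_n\le2m_t$ for all $t\le n$, and (9) is at most $2/(n+2)$. Any two beliefs after $h$ are therefore within $2/(n+2)$ in total variation. After a history that contains $\star$, they coincide. The HMM forgets in the worst case, and its output is regular.

Suppose now that $\lambda=2\alpha P_w\chi>1$ for some $w$. The word $u=w\#$ satisfies $\alpha P_u=\lambda\alpha$. For the prior $(\alpha,0)$ and the history $u^k$, we have $m_n=\lambda^k$ and $\sum_{t<n}m_t\le|u|\lambda^k/(\lambda-1)$. Hence, (9) is at least
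$$
\rho=\Big(1+\frac{|u|}{\lambda-1}\Big)^{-1}>0
$$
for all $k$. For the point mass at $\circ$, it is zero. Worst-case forgetting therefore fails.

To see that regularity fails too, fix $y\in\Sigma$. By (9), the belief after $\star y^j$ tends to the point mass at $\circ$ as $j\to\infty$. The Bayes update is continuous here, since all observations have positive probability. For each $k$, we can thus choose $j$ such that the probabilities of seeing $y$ after $\star u^k$ and after $\star y^ju^k$ differ by at least $\eta\rho/2$. These probabilities do not depend on the earlier past. Both suffixes have positive probability, and they share their last $k|u|$ symbols. Since $k$ is arbitrary, the output is not regular. ∎

## 4 Conclusion

Twins are the only obstruction to forgetting in a finite POMDP. As a consequence, forgetting under each finite-state controller already implies exponential forgetting under all policies at once, and it is equivalent to uniform approximation by finite windows. The difficulty of verification depends sharply on the setting. Filter stability is decidable in polynomial time without control and is Ackermann-complete with two actions, while its worst-case version is undecidable even without control. General guarantees for window-based learning must therefore be expressed through a parameter such as the pair $(m,\theta_m)$, since forgetting alone gives no primitive recursive bound on the window in terms of the size of the model. It would be useful to identify structured classes of POMDPs in which twins can be excluded at a small depth.
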